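# Noisy Optimization: A Curse of Dimensionality for Rankings with a Fixed Number of Resamplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cauwet showed that rank-based evolution strategies keep their log-linear convergence on $\|x-x^*\|^p$ with a fixed number of resamplings when the noise variance is at most the $z$-th power of the expected fitness, with $z>2$. We study the same variance hypothesis for $0<z<2$ and even $p$. For every algorithm that only ranks averages of at most $Y$ evaluations, we construct a noise on which it is almost surely no faster than log-log, with a slope of order $1/d$ in dimension $d$. For $d\ge pz$ we give matching algorithms, so the optimal slope is known exactly. It improves from $Y=1$ to $Y=2$ and is the same for all larger fixed $Y$. For $p=2$, $z=1$ and $d\geq 2$, the optimal slopes are $-1/(2d+2)$ and $-2/(3d+2)$, whereas a growing number of resamplings reaches $-1/2$.

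## 1 Introduction

Let $\mathcal D=[0,1]^d$. A noisy objective function returns $F(x,\omega)$ at a point $x\in\mathcal D$, with a fresh random $\omega$ at each call. The goal is to approach the minimizer $x^*$ of $\mathbb EF(x,\omega)$. Evolution strategies usually do so by averaging a few evaluations of each search point and ranking the averages.

We call *$Y$-algorithm* any algorithm that receives only rankings of averages of at most $Y$ evaluations (Alg. 1). Cauwet [6] proved that a fixed $Y$ suffices for fast convergence when the variance vanishes quickly enough at $x^*$. This paper determines what a fixed $Y$ can achieve when the variance vanishes more slowly.

### 1.1 Convergence rates: log-linear and log-log

Let $\tilde x_n$ be the $n$-th queried point. Convergence is *log-linear* if $\limsup_n n^{-1}\log\|\tilde x_n-x^*\|<0$. The *log-log slope* of a run is

$$\operatorname{slope}=\limsup_{n}\frac{\log\|\tilde x_n-x^*\|}{\log n}.\tag{1}$$

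Log-linear convergence implies slope $-\infty$. For fixed $Y$, counting queries or evaluations gives the same slope.

### 1.2 Additive noise model

When the noise has a fixed distribution, growing numbers of resamplings give log-log convergence [5], and there is a lower bound for evolution strategies without large mutations [4]. On the sphere with Gaussian noise, comparisons of single evaluations already give an exponent independent of the dimension [7]. Dimension-free exponents also appear for comparison oracles that are assumed to favor the better point [8,10].

Two earlier results limit resampling itself. Averaging is useless or harmful for stable noise without a mean [12]. On bit strings, there are noises under which the (1+1)-EA fails for every fixed sample size [14]. The latter is the closest in spirit to our lower bound, but it concerns particular algorithms.

### 1.3 Multiplicative noise model

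When the noise is proportional to the fitness, the scale-invariant (1+1)-ES converges or diverges according to the lower end of the support of the noise [11]. This model has the exponent $z=2$ in Eq. (2) below.

### 1.4 A model with only a variance bound

Write $f_\theta(x)=\|x-\theta\|^p$. A measurable $F$ is an *admissible problem* with optimum $x^*=\theta\in\mathcal D$ if, for all $x$,

$$\mathbb EF(x,\omega)=f_\theta(x),\qquad \operatorname{Var}F(x,\omega)\le f_\theta(x)^z.\tag{2}$$

This is the noise hypothesis of Theorem 1 in [6]. It allows the shape of the distribution to depend on $x$. That theorem gives log-linear convergence with high probability when $z>2$ and $Y$ is large, for strategies whose noise-free distance and step-size decay at a common exponential rate.

Smaller values of $z$ are natural. In direct policy search with a policy that never fails, which motivates [6], the variance bound has $z=1$. For such exponents, earlier work gives lower bounds under a locality assumption [9], and dimension-free exponents for algorithms with unbounded resampling [3]. To our knowledge, the optimal rate with bounded resampling has not been determined. We show that it is governed by

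$$b=\min(1,2-z),\qquad \Xi=pb+\frac{(2+b)d}{z},\qquad
\kappa_Y=\begin{cases}\Xi-d&\text{if }Y=1,\\ (1-z/2)\,\Xi&\text{if }Y\ge2.\end{cases}\tag{3}$$

Since $\Xi>2d/z$, we have $\kappa_2<\kappa_1$.

## 2 Theoretical analysis

Section 2.1 builds a noise that hides its mean from rankings. Section 2.2 states the theorem, and Sections 2.3 and 2.4 prove its two halves.

### 2.1 Preliminary: hiding a mean

A family $Z_\theta(x,\omega)$ on a common probability space is *blind* if the sign of

$$\frac1k\sum_{i=1}^kZ_\theta(x,\omega_i)-\frac1{k'}\sum_{i=1}^{k'}Z_\theta(x',\omega_i')$$

does not depend on $\theta$, for all $x,x',\omega_i,\omega_i'$ and all $k,k'\le Y$. Against a blind family, a $Y$-algorithm makes the same queries for every $\theta$. Each new random ingredient below is drawn independently of the previous ones.

Let $D$ be the number of monomials of degree at most $p$ in $d$ variables.

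**Lemma 1.** *There is $\Lambda=\Lambda(D,Y)\ge1$ with the following property. Given functions $P_1(x),\dots,P_D(x)$ with values in $[-1,1]$, there is a label $\ell(x,\omega)$ with finitely many values such that, for every $w>0$ and every $g=\sum g_iP_i$ with $|g_i|\le w$, some function $G(\ell)$ satisfies:*

1. *$\mathbb EG(\ell(x,\omega))=g(x)$ and $|G|\le\Lambda w$.*
2. *The order of the numbers $\frac1k\sum_{i=1}^{k'}G(\ell_i)$, where $1\le k\le Y$, $0\le k'\le k$ and the labels $\ell_i$ are arbitrary, does not depend on $w$ or on the $g_i$, ties included. Two distinct such numbers differ by at least $w$.*

*Proof.* Let $\ell=(i,s,\xi)$. Here $i$ is uniform in $\{1,\dots,D\}$, the sign $s=\pm1$ has conditional mean $P_i(x)$, and $\xi\in\{1,-\pi\}$ is independent with mean zero. Give the pairs $(i,s)$ distinct even exponents $e(i,s)$ and put $t(\ell)=\xi\pi^{e(i,s)}$. These $4D$ numbers are linearly independent over $\mathbb Q$. Define

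$$G=Dsg_i+C'w\,t(\ell).$$

Its mean is $g(x)$. Two sums in item 2 are equal if every label has the same total weight in both. Otherwise, the corresponding sums of $t$ differ by at least some $\delta_0(D,Y)>0$. Take $C'=(2D+1)/\delta_0$. ∎

We call $G$ a *mask of scale $w$ carrying $g$*. If only $w$ and the $g_i$ depend on $\theta$, the mask is blind. By item 2 it stays blind when it is switched off (set to $0$) on a set of pairs $(x,\omega)$ that does not depend on $\theta$.

The sum of two blind families is blind if distinct averages of the first differ by more than twice the supremum norm of the second. Indeed, the comparison is then lexicographic. With $\Gamma=6\Lambda$, induction gives the following.

**Property 1 (stacking).** *Let $Z$ be blind. Let $G_1,\dots,G_l$ be masks, possibly switched off as above, whose scales satisfy $w_1\ge3\sup|Z_\theta|$ and $w_{i+1}\ge\Gamma w_i$ for each $\theta$. Then $Z+\sum G_i$ is blind and bounded by $2\Lambda w_l$.*

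### 2.2 Noisy case with $z<2$

> **Algorithm 1. A general $Y$-algorithm.** For $n=1,2,\dots$:
> 1. Choose $\tilde x_n\in\mathcal D$ and $k_n\in\{1,\dots,Y\}$, using internal randomness and past comparisons.
> 2. The oracle stores the *answer* $y_n$, the average of $k_n$ fresh evaluations at $\tilde x_n$.
> 3. Receive the sign of $y_n-y_i$ for every $i<n$.

The algorithm may know $d$, $p$ and $z$. Population sizes, mutations, memory and repeated queries are unrestricted.

**Theorem 1.** *Assume that*

*(i) $p$ is an even positive integer and $0<z<2$;*

*(ii) the bound $Y\ge1$ on the number of resamplings is fixed.*

*Then the following hold.*

*(a) For every $d\ge1$ and every $Y$-algorithm, there is an admissible problem on which, almost surely, $\operatorname{slope}\ge-1/\kappa_Y$. The same is true if $\tilde x_n$ is replaced in Eq. (1) by any recommendation $\hat x_n$ that the algorithm computes after $n$ queries.*

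*(b) If $d\ge pz$, then for all $\kappa>\kappa_Y$ and $\delta>0$ there is a $Y$-algorithm which, on every admissible problem, has $\operatorname{slope}\le-1/\kappa$ with probability at least $1-\delta$.*

**Corollary 1.** *Under (i) and (ii), for every $Y$-algorithm on $[0,1]^d$ or on $\mathbb R^d$, there is a problem satisfying Eq. (2) on which log-linear convergence has probability zero. In particular, for rank-based strategies, the theorem of [6] extends to no $z\in(0,2)$, however large the fixed $Y$.*

On the cube this follows from (a). The case of $\mathbb R^d$ is proved at the end of Section 2.3.

**Remarks.**

- The problem in (a) is a single problem, which does not depend on the budget.
- Its noise changes shape with $x$. We claim no lower bound for Gaussian noise, Bernoulli noise, or any other prescribed family.
- For $Y\ge2$, the algorithm in (b) uses both single evaluations and averages of two. If every query must average exactly $Y$ evaluations, then (a) still holds, and (b) holds with $\kappa_1$ in place of $\kappa_Y$.

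**Sketch of proof.** At distance $\varepsilon$, fitness differences have size $m=\varepsilon^p$. We carry them by rare events of probability $q\approx m^b$. If the rankings are to reveal nothing, these events must also occur near the optimum, where they cost a variance $qm^2$. This is admissible outside a ball of radius $\varepsilon^{(2+b)/z}$. Finding that ball in a region of radius $\rho$, with $1/q$ queries per location, costs $\rho^d\varepsilon^{-\Xi}$.

For $Y=1$ we can take $\rho=\varepsilon$. For $Y\ge2$ we cover a smaller region with a mask of scale $\rho^p$, which is itself detected after $\rho^{-d(2-z)/z}$ queries. Balancing the two costs gives $\kappa_2$. The matching algorithm uses the fact that averaging two evaluations halves a rare large value, which lets rankings distinguish magnitudes.

Hiding a small ball is a classical method for lower bounds [13], and so is passing to a single problem along a sparse sequence of budgets [2]. The random elimination in Lemma 8 is in the spirit of learning from random counterexamples [1].

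### 2.3 Proof of the lower bound

Fix $\gamma\in(0,b/4)$ and an integer $L\ge2$. Constants $C$ may depend on $d,p,z,Y,\gamma,L$, and $\varepsilon$ is small. Put

$$m=\varepsilon^p,\qquad q=m^{b-\gamma},\qquad \bar m=m^{1-\gamma/4},\qquad H=\bar m/q .$$

A *trap with leak $\alpha$* consists of a set $T\subset B(0,C\varepsilon)$, a finite set $\Theta\subset T$, a number $\beta$, and functions $Z_\theta,F_\theta$ for $\theta\in\Theta$, such that:

- **(T1)** $\Theta$ is at distance at least $\varepsilon/C$ from the complement of $T$. No ball of radius $\varepsilon/C$ contains more than $|\Theta|/L$ of its points, and $|\Theta|\ge1/\alpha$.
- **(T2)** The family $Z_\theta$ is blind, takes finitely many values, and equals $\beta$ outside $T$. Moreover $|\beta|\le\bar m$ and $|Z_\theta|\le H$.
- **(T3)** For $x\in T$, $F_\theta(x,\cdot)$ has mean $f_\theta(x)$ and variance at most $f_\theta(x)^z/2$, and

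$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\mathbb P\big(F_\theta(x,\omega)\ne Z_\theta(x,\omega)\big)\le\alpha.\tag{4}$$

**Lemma 2.** *For every $Y$, there is a trap with leak $\alpha=C\rho^{d(2-z)/z}$, where $\rho^{2d/z}=q\,(qm^2)^{d/(pz)}$. Thus $\lim_{\varepsilon\to0}\log\alpha/\log\varepsilon$ tends to $(1-z/2)\Xi$ as $\gamma\to0$.*

*Proof.* **Geometry.** Note that $\rho=o(\varepsilon)$. For a large constant $C_1$, put

$$r'=C_1\rho^{2/z},\qquad r=C_1(qm^2)^{1/(pz)}.$$

For $1\le i\le L$, let $c_i=(i\varepsilon,0,\dots,0)$ and $T_i=B(c_i,a\varepsilon)$, where $a<1/\Gamma$ is a small constant. Let $T=\bigcup T_i$. Take a maximal $3r'$-separated subset of $B(0,\rho)$, and let $\Theta$ be the union of its translates by the $c_i$. Then $|\Theta|\asymp(\rho/r')^d$ and (T1) holds. Below, $j$ is the index such that $\theta\in T_j$.

**Variation inside $T_i$.** Cut $T_i$ into a central ball and shells, with outer radii $R_l=\rho\Gamma^l$, $l\ge0$. On piece $l$, use a mask built on the monomials of $(x-c_i)/R_l$ and carrying the polynomial $f_\theta-f_\theta(c_i)$. Expanding this polynomial shows that we may take the scale $CR_l^p$ if $i=j$, and $C\varepsilon^{p-1}R_l$ otherwise, with $C$ independent of $a$.

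By Property 1, the sum $G_i$ of these masks is blind. For small $a$ we have $|G_i|\le m/5$. On $T_j$ we also have $|G_j|\le C(\rho^p+f_\theta(x))$.

**Differences between the $T_i$.** Define

$$h_i=\begin{cases}2L^p\Gamma^{L-i}m/q&i<j,\\ 2L^p\Gamma^{2L+1-i}m&i\ge j,\end{cases}\qquad
\beta_i=f_\theta(c_i)-qh_i\mathbf 1_{i<j},\qquad \beta=-2L^p\Gamma^Lm .$$

Since $f_\theta(c_i)=(|i-j|^p+o(1))m$, we have $\beta<\beta_1<\dots<\beta_L$ with gaps at least $m/2$, whatever $\theta$ is. So the family equal to $\beta_i+G_i$ on $T_i$, and to $\beta$ outside $T$, is blind and bounded by $|\beta|$.

On $T_i$, add a *jump*: a mask of scale $h_i$ carrying the constant $h_i\mathbf 1_{i<j}$, switched on with probability $q$. Call the result $Z_\theta$. As $h_L\ge3|\beta|$ and $h_i\ge\Gamma h_{i+1}$, Property 1 gives (T2). The mean of $Z_\theta$ on $T$ is $f_\theta$.

**Variance and leak.** On $T_i$ with $i\ne j$, the variance is at most $Cm^2/q=o(m^z)$, while $f_\theta\ge m/C$. On $T_j$ it is at most

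$$C(\rho^{2p}+f_\theta^2)+Cqm^2 .$$

The last term comes from the jump, which has mean zero there. Define $F_\theta=f_\theta$ on $B(\theta,r')$. Elsewhere let $F_\theta=Z_\theta$, except that the jump is omitted on $B(\theta,r)$. For $C_1$ large, the variance is then at most $f_\theta^z/2$.

A point $x$ is within $r'$ of at most one element of $\Theta$, and within $r$ of at most $C(1+r/r')^d$. So the left side of Eq. (4) is at most

$$C(r'/\rho)^d+Cq(r/\rho)^d\le C\rho^{d(2-z)/z}.\qquad∎$$

For $Y=1$, any increasing change of the values preserves the rankings. This allows a larger set $\Theta$.

**Lemma 3.** *For $Y=1$, there is a trap whose leak satisfies*

$$\lim_{\varepsilon\to0}\frac{\log\alpha}{\log\varepsilon}=p(b-\gamma)+d\,\frac{\log L}{\log(L+2)}\Big(\frac{2+b-2\gamma}{z}-1\Big).$$

*This tends to $\kappa_1$ as $\gamma\to0$ and $L\to\infty$.*

*Proof.* **Geometry.** Let $T$ be the cube of side $\varepsilon$ centered at $0$. Partition it into $(L+2)^d$ equal cubes, and repeat down to level $J$. Here $J\asymp\log(1/\varepsilon)$ is the largest integer such that

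$$m_J^z\ge qm^{2-\gamma},\qquad\text{where } m_j=\big(\varepsilon(L+2)^{-j}\big)^p .$$

Order the children of each cube. Of two disjoint cubes in the tree, one is then to the *left* of the other.

A leaf is *good* if neither it nor any of its ancestors of level at least $1$ touches the boundary of its parent. There are $L^{dJ}$ good leaves. Let $\Theta$ contain $\lceil1/q\rceil$ points from the middle third of each. Put $\alpha=3JqL^{-dJ}$. Then (T1) holds, and $\alpha$ has the stated exponent.

**Labels.** Let $Q_j(x)$ be the cube of level $j$ containing $x$. For each sign and each $1\le j\le J$, an evaluation at $x$ has, with probability $q$, a label $(\pm,Q_j(x),\ell)$. Here $\ell$ is the label of Lemma 1 for the monomials in the normalized coordinates of $Q_j(x)$. With the remaining probability $1-2Jq$, the label is $(0,Q_J(x))$.

Order the labels as follows, independently of $\theta$.

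- All $-$ labels are below all $0$ labels, which are below all $+$ labels.
- The $0$ labels increase from left to right.
- $(+,Q,\cdot)<(+,Q',\cdot)$ if $Q\supsetneq Q'$ or $Q$ is to the right of $Q'$.
- $(-,Q,\cdot)>(-,Q',\cdot)$ if $Q\supsetneq Q'$ or $Q$ is to the left of $Q'$.
- For a given sign and cube, use the order of Lemma 1.

**Values.** Fix $\theta$, and let $W_0$ be its leaf. Together with $W_0$, the siblings of the cubes containing $\theta$ partition $T$. Number them $\dots,W_{-1},W_0,W_1,\dots$ from left to right. We have $|i|\le CJ$, and on each side the level $j(i)$ of $W_i$ is nonincreasing in $|i|$.

Let $i\ne0$. Since $W_0$ is good, $f_\theta\ge m_{j(i)}/C$ on $W_i$. There is a mask $G_i$ of scale $w_i=Cm_{j(i)}$ carrying $f_\theta$ on $W_i$. Put $s_i=2\Lambda|i|w_i$ and $s_i'=s_i+\Lambda w_i$. Assign the following values.

| Label | Case | Value |
|---|---|---|
| $(+,Q,\ell)$ | $Q=W_i,\ i<0$ | $J^3m+(s_i+G_i(\ell))/q$ |
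| | $Q\subsetneq W_i,\ i<0$ | $J^3m+s_i'/q$ |
| | otherwise | $J^3m$ |
| $(0,Q)$ | $Q\subset W_i,\ i\neq0$ | $\operatorname{sign}(i)\,\big(s_i+(J-j(i))s_i'\big)/(1-2Jq)$ |
| | $Q=W_0$ | $0$ |
| $(-,Q,\ell)$ | $Q=W_i,\ i>0$ | $-J^3m-(s_i-G_i(\ell))/q$ |
| | $Q\subsetneq W_i,\ i>0$ | $-J^3m-s_i'/q$ |
| | otherwise | $-J^3m$ |

The value is a nondecreasing function of the label. Indeed, among the $+$ labels, those of the case "otherwise" come first. They are followed by $W_{-1}$, its descendants, $W_{-2}$, and so on. The intervals $[s_i-\Lambda w_i,s_i']$ are positive and follow one another in this order. The $-$ labels are symmetric. The values of the $0$ labels increase with $i$ and are $O(J^2m)$. Hence $\beta=-J^3m/2$ lies strictly between the $-$ values and the $0$ values.

On $W_i$ with $i\ne0$, the terms $\pm J^3m$ cancel in the mean, and the $0$ label cancels the terms in $s_i$ and $s_i'$. The mean is therefore $f_\theta$. With $j=j(i)$, the second moment is at most

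$$CJ^7\big(qm^2+m_j^2/q\big)\le CJ^7m^\gamma m_j^z=o(f_\theta^z).$$

**Strict order and leak.** Let $Z_\theta$ be the value above, plus $\zeta$ times the rank of the label counted from $(0,W_0)$. Let $Z_\theta=\beta$ outside $T$. For tiny $\zeta>0$, this is strictly increasing in the label, and (T2) holds.

On $T\setminus W_0$ the mean now has an error $e_\theta(x)=O(\zeta)$, for fixed $\varepsilon$. Obtain $F_\theta$ by subtracting $e_\theta(x)/\zeta$ with probability $\zeta$, which adds $O(\zeta)$ to the variance.

On $W_0$, let $F_\theta=0$ for the $0$ label and $F_\theta=f_\theta(x)/(2Jq)$ for the other labels. The mean is $f_\theta$, and the variance is at most $f_\theta^2/(2Jq)\le f_\theta^z/2$. The left side of Eq. (4) is at most $2JqL^{-dJ}+\zeta\le\alpha$. ∎

We next place a trap at the optimum of an arbitrary problem. Let $\Delta(F,F')$ be the supremum over $x$ of the $L^2(0,1)$ distance between the quantile functions of $F(x,\cdot)$ and $F'(x,\cdot)$. For each $x$, this is the least $L^2$ distance over all couplings.

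**Lemma 4.** *Let $F$ be admissible with an interior optimum, taken as the origin, and let $\eta>0$. For small $\varepsilon$, a trap with leak $\alpha$ yields admissible problems $F_\theta$ on $\mathcal D$, with optimum $\theta\in\Theta$ and $\Delta(F,F_\theta)\le\eta$. They satisfy Eq. (4) on all of $\mathcal D$ with $2\alpha$ in place of $\alpha$, for a blind family $Z_\theta$ whose distributions have no atoms.*

*Proof.* We choose a small radius $R$ first and $\varepsilon$ afterwards. Constants do not depend on $R$. We modify $Z_\theta$ outside $T$ and set $F_\theta=Z_\theta$ there.

**The zone $B(0,R)\setminus T$.** Let $M(x)=\|x\|^p+\bar m$. Let $w(x)$ be the least number $\Gamma^lH$, $l\ge1$, that is at least $M(x)$. The functions $\bar m/M(x)$ and $\varepsilon^{p-|\nu|}x^\nu/M(x)$, for multi-indices with $1\le|\nu|\le p$, are bounded by $1$. The function $(f_\theta-\beta)/M$ is a combination of them with bounded coefficients.

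On each level set of $w$, add a mask of scale $Cw$ carrying $w(f_\theta-\beta)/M$, switched on with probability $M/w$. The mean becomes $f_\theta$, and Property 1 preserves blindness.

By (T1), $f_\theta\ge(m+\|x\|^p)/C$ in this zone. The variance is thus at most

$$CMw\le C\big(f_\theta^2+f_\theta H+\bar mH\big)\le C\big(R^{p(2-z)}+m^{3\gamma/4}+m^{\gamma/2}\big)f_\theta^z\le f_\theta^z/2 .$$

Here we used $f_\theta^{1-z}\le Cm^{b-1}$ and $2-b\ge z$.

**The zone $\mathcal D\setminus B(0,R)$.** All scales used so far are $O(R^p)$. Add here a mask of scale $w_0=CR^p$, with $C$ large enough for Property 1, carrying $f_\theta-f_0-\beta$. This is possible because the coefficients of that polynomial tend to $0$ with $\varepsilon$. The resulting family is blind and bounded by $2\Lambda w_0$.

Choose $\eta'\in(0,1)$ with $\eta'\sup f_0^{z/2}\le\eta/2$. In this zone, add $f_0+(1-\eta')(F-f_0)$, rounded at random and without bias to a neighboring point of $5Y^2\Lambda w_0\mathbb Z$. This term does not depend on $\theta$, and its distinct averages differ by at least $5\Lambda w_0$. So blindness is preserved.

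The mean is $f_\theta$, and the standard deviation is at most $(1-\eta')f_0^{z/2}+CR^p$. Since $z<2$, this is at most $(1-\eta'/4)f_\theta^{z/2}$ once $R$ and then $\varepsilon$ are small. Over all zones, $\Delta(F,F_\theta)\le\eta/2+CR^{pz/2}<\eta$.

**Ties.** Choose pairwise disjoint open balls $B_\theta$ centered at the points of $\Theta$. Add a uniform variable on $[-\zeta,\zeta]$ to $Z_\theta$ everywhere, and to $F_\theta$ outside $B_\theta$. Before this step, the averages of $Z_\theta$ lie in finitely many cosets of a lattice, and the variance bound has uniform slack outside $B_\theta$. A small $\zeta$ therefore preserves blindness, admissibility and the bound on $\Delta$. The leak grows by at most $1/|\Theta|\le\alpha$. ∎

**Proof of Theorem 1(a).** Fix the algorithm and its recommendations $\hat x_n$. The choice $\hat x_n=\tilde x_n$ is allowed.

*One budget.* Let $F$ be admissible with an interior optimum, let $\eta>0$, and let $0<\kappa<\kappa'<\kappa_Y$. By Lemma 2 or Lemma 3, choose $\gamma$ and $L\ge2/\eta$ so that $\alpha=o(\varepsilon^{\kappa'})$. Apply Lemma 4 and put $n=\lceil\varepsilon^{-\kappa'}\rceil$.

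The queries and recommendations against $Z_\theta$ do not depend on $\theta$, and the answers are almost surely distinct. By (T1), $\hat x_n$ is within $\varepsilon/C$ of at most a fraction $1/L$ of $\Theta$. On average over $\theta$, the run against $F_\theta$ has the same first $n$ answers except with probability $2Yn\alpha=o(1)$. Also $n^{-1/\kappa}=o(\varepsilon)$.

Hence there are $n\ge1/\eta$ and an admissible $F'$, with interior optimum $\theta'$ and $\Delta(F,F')\le\eta$, such that

$$\mathbb P_{F'}\big(y_1,\dots,y_n\text{ are distinct and }\|\hat x_n-\theta'\|>2n^{-1/\kappa}\big)\ge1-\eta.\tag{5}$$

*Stability.* Let $F''$ be admissible with optimum $\theta''$, and let $\Delta=\Delta(F',F'')$. Comparing the means at $\theta'$ gives $\|\theta'-\theta''\|^p\le\Delta$. Couple the two runs through the quantile functions. As long as their queries agree, corresponding answers differ by at most $\Delta$ in $L^2$. Distinct answers keep their order under small perturbations. So Eq. (5) implies, for all sufficiently small $\Delta$,

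$$\mathbb P_{F''}\big(\|\hat x_n-\theta''\|>n^{-1/\kappa}\big)\ge1-2\eta.\tag{6}$$

*All budgets.* Start from a noise-free problem $F^{(0)}$ with an interior optimum. Construct $F^{(k)}$ and $n_k$ from $F^{(k-1)}$ as above, with parameters $\eta_k$ and $\kappa^{(k)}\uparrow\kappa_Y$. Choose $\eta_{k+1}\le\eta_k/2$ so small that Eq. (6) holds within distance $2\eta_{k+1}$ of $F^{(k)}$.

The quantile functions converge in $L^2$, uniformly in $x$, and the optima converge. The limit is admissible and satisfies Eq. (6) for every $k$. By the Borel–Cantelli lemma, almost surely $\|\hat x_{n_k}-x^*\|>n_k^{-1/\kappa^{(k)}}$ for all large $k$. ∎

**Proof of Corollary 1 on $\mathbb R^d$.** The argument above works on any cube. Perform its step $k$ on $[-k,k]^d$, for the algorithm whose queries are projected onto that cube, after extending $F^{(k-1)}$ without noise. The limit satisfies Eq. (2) on $\mathbb R^d$. A run with bounded queries coincides with the projected run for all large $k$, so almost surely it has slope at least $-1/\kappa_Y$. A run with unbounded queries does not converge. ∎

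### 2.4 Proof of the upper bound

Assume $d\ge pz$. Write $f=f_{x^*}$, and let $X_x$ denote one evaluation at $x$. Since $\mathcal D$ is bounded,

$$\mathbb EX_x^2\le Cf(x)^z.\tag{7}$$

Fix a nested sequence of dyadic cubes containing $x^*$, one of each size, and call them *true*. Constants may now depend on $\delta$ and on a new small parameter $\gamma$, but not on the problem.

The algorithm works in stages $k\ge k_0$, with $k_0$ large. At stage $k$, put

$$\rho=2^{-k},\qquad \varepsilon=\begin{cases}\rho&Y=1,\\ \rho^{2d/(z\Xi)}&Y\ge2,\end{cases}\qquad m=\varepsilon^p,\qquad r=\varepsilon^{(2+b)/z}.$$

We have $r\le\rho\le\varepsilon$, because $1<z\Xi/(2d)\le1+b\le(2+b)/z$. In both cases $\rho^d\varepsilon^{-\Xi}=\varepsilon^{-\kappa_Y}$. For $Y\ge2$, this also equals $\rho^{-d(2-z)/z}$.

Before the first stage, evaluate two opposite corners of $\mathcal D$ a large constant number of times, and call the largest answer $y_0$. One of the corners has $f\ge2^{-p}$. By Chebyshev's inequality, $y_0\in[1/C,C]$ with probability at least $1-\delta/2$. We condition on such a value of $y_0$.

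**Lemma 5.** *Given $n$ dyadic cubes of side $\rho$, including the true one, one can find a point within $k^C\varepsilon$ of $x^*$ with probability at least $1-Ck^{-2}$. This uses at most $nk^C\varepsilon^{-\kappa_Y}$ single evaluations, all in these cubes.*

*Proof.* Take an $r$-net of the cubes with at most $Cn(\rho/r)^d$ points, and let $x^0$ be a net point within $r$ of $x^*$. Evaluate each point $\lceil m^{-b}\rceil$ times, at a total cost of at most $Cn\varepsilon^{-\kappa_Y}$. Sort the points by increasing *largest* answer.

By Eq. (7), some answer at $x^0$ exceeds $km$ with probability at most $Cm^{-b}m^{2+b}/(km)^2=Ck^{-2}$. The net has at most $2^{Ck}$ points. By a union bound, except with probability $Ck^{-2}$, every point $x$ sorted no later than $x^0$ satisfies

$$\mathbb P(X_x>km)\le Ck\,m^b.\tag{8}$$

*Case $z\ge1$.* Return the first point $x$. Here $b=2-z$, so Eqs. (7) and (8) and the Cauchy–Schwarz inequality give

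$$f(x)\le km+\sqrt{Ck\,m^{2-z}f(x)^z}.$$

Hence $f(x)\le k^Cm$.

*Case $z<1$.* Go through the points in order. Test the current point with $\lceil m^{z-2}\rceil$ new evaluations, and return it if none exceeds $y_0$. Otherwise discard all points within $s=(m^{2-z}/k^2)^{1/(pz)}$ of it. Note that $s\ge r$.

The tested points are $s$-separated, so at most $3^d$ of them lie within $s$ of $x^0$. By Eq. (7), each of these fails its test with probability at most $Ck^{-2}$. Thus, except with probability $Ck^{-2}$, the point $x^0$ is never discarded and the returned point $x$ satisfies Eq. (8). By another union bound, it also satisfies $\mathbb P(X_x>y_0)\le Ckm^{2-z}$. As $b=1$,

$$f(x)\le km+Cky_0m+\sqrt{Ck\,m^{2-z}f(x)^z},$$

and again $f(x)\le k^Cm$.

There are at most $Cn(1+\varepsilon/s)^d$ tests. They cost at most $nk^C\varepsilon^{-\kappa'}$, where $\kappa'=p(2-z)+d(2-2z)/z$. Finally,

$$\kappa_Y-\kappa'\ge\kappa_2-\kappa'=\frac dz\Big(1+\frac z2\Big)-p\Big(1-\frac z2\Big)\ge0.\qquad∎$$

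The next three lemmas serve only for $Y\ge2$, where they keep the list of cubes short. Put $M=\rho^p$, $v=M^\gamma$ and $K=\lceil(2-z)/\gamma\rceil+1$. Take $\gamma\le1/2$ small enough that $K\ge4$. For $3\le j\le K$, let

$$u_j=v^j,\qquad t_j=v^4M/u_j,\qquad N_j=\lceil1/(vu_j)\rceil .$$

Let $r_j$ be the largest power of $2$ with $r_j^{pz}\le v^9M^2/u_j$. Since $v^2M^{2-z}\le u_K\le vM^{2-z}$, we have $r_3\le\dots\le r_K\le\rho$. A *$j$-box* is a dyadic cube of side $r_j$. A *cell* is a $3$-box, and we identify it with its center.

Each cell $x$ has the following *marks*.

- $y_j^-(x)$ is the $\lceil u_jN_j\rceil$-th largest of $N_j$ averages of two evaluations at $x$.
- For $j\ge4$, $y_j^+(x)$ is the $\lceil u_jN_j/16\rceil$-th largest of $N_j$ single evaluations at $x$.
- $y_3^+(x)=y_3^-(x)$.

We regard all marks as drawn at the start of the stage, and pay only for those that are used. Let $\Pi$ be the set of powers of $3/2$ in $[M,2M^{-2}]$, so that $|\Pi|\le Ck$.

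**Lemma 6.** *With probability at least $1-k^{-2}$, all cells $x$ satisfy the following.*

1. *If $x$ lies in the true $j$-box, then $y_j^+(x)\le t_j$.*
2. *If $f(x)\ge M$, then either $t_3<y_3^-(x)$, or $t_j<y_j^-(x)\le\tau\le y_j^+(x)$ for some $j\ge4$ and $\tau\in\Pi$.*

*Proof.* Let $X,X'$ be independent evaluations at $x$, and let $S=(X+X')/2$. Define $Q_S(u)=\sup\{t:\mathbb P(S\ge t)\ge u\}$, and define $Q_X$ likewise. By Chernoff's bound, each of the inequalities

$$Q_S(2u_j)\le y_j^-\le Q_S(u_j/2)\quad(j\ge3),\qquad Q_X(u_j/8)\le y_j^+\le Q_X(u_j/32)\quad(j\ge4)$$

fails with probability at most $e^{-1/(Cv)}$. There are at most $2^{Ck}$ cells, so we may assume that all of them hold.

In the true $j$-box, Eq. (7) gives $y_j^+\le C(r_j^{pz}/u_j)^{1/2}\le Cv^{9/2}M/u_j\le t_j$. This proves item 1.

For item 2, suppose that $y_3^-\le t_3=vM$. Let

$$\mu=\mathbb E\max(S,0)=\int_0^1\max(Q_S(u),0)\,du\ \ge f(x)\ge M .$$

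The range $u\ge2u_3$ contributes at most $vM\le\mu/4$. By Cauchy–Schwarz, the range $u\le2u_K$ contributes at most $(Cu_K\mu^z)^{1/2}\le C\sqrt v\,\mu\le\mu/4$. So some interval $[2u_j,2u_{j-1}]$ with $j\ge4$ contributes at least $\mu/(2K)$. For this $j$,

$$h:=y_j^-\ge\frac{v\mu}{4Ku_j}>t_j\ge M .$$

We also have $h\le Cu_K^{-1/2}\le M^{-2}$ and $\mathbb P(S\ge h)\ge u_j/2$.

If $S\ge h$, then one of $X,X'$ is at least $3h/2$, or both are at least $h/2$. Since $\mathbb EX'\ge0$, Jensen's inequality gives $\mathbb E\max(X,0)\le2\mu$. The second event therefore has probability at most

$$(4\mu/h)^2\le256K^2u_j^2/v^2\le u_j/4 .$$

It follows that $\mathbb P(X\ge3h/2)\ge u_j/8$, and hence $y_j^+\ge3h/2$. The interval $[h,3h/2]$ meets $\Pi$. ∎

The algorithm cannot compare answers with the numbers $t_j$ or with $\Pi$. We therefore use a condition that depends only on rankings. A vector $V=(V_3,\dots,V_K)$ of answers *survives* a set $\mathcal R$ of cells if there is a set $\Pi'$ of at most $|\Pi|$ real numbers such that every $x\in\mathcal R$ satisfies

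$$V_3<y_3^-(x),\qquad\text{or}\qquad V_j<y_j^-(x)\le\tau\le y_j^+(x)\ \text{ for some }j\ge4,\ \tau\in\Pi'.\tag{9}$$

Decreasing the coordinates of $V$ preserves survival. Let $n_0=(2K|\Pi|)^K\le k^C$.

**Lemma 7.** *Whatever the marks, at most $n_0$ elements $x$ of a set $\mathcal R$ are such that the vector $y^+(x)$ survives $\mathcal R\setminus\{x\}$.*

*Proof.* Call a set *$j$-tight* if $y_j^-(x')\le y_j^+(x)$ for all its elements $x,x'$. Subsets of a $j$-tight set are $j$-tight.

Let $\Sigma$ be a set of at least two surviving elements, and let $x\in\Sigma$ have the largest $y_3^+$. With $V=y^+(x)$, every other element of $\Sigma$ satisfies the second alternative in Eq. (9). At least $|\Sigma|/(2K|\Pi|)$ of them share the same pair $(j,\tau)$, and these form a $j$-tight set $\Sigma'$. But $\Sigma$ is not $j$-tight, since $y_j^+(x)<y_j^-(x')$ for $x'\in\Sigma'$.

Replace $\Sigma$ by $\Sigma'$ and repeat. No index $j$ can occur twice, so a singleton is reached within $K$ steps. ∎

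**Lemma 8.** *Given $2n_0$ dyadic cubes of side $\rho$ at mutual distance at least $\rho$, one can remove one of them using an expected number of at most $k^C\varepsilon^{-\kappa_2}\rho^{-\gamma(p+9d/z)}$ queries, all in these cubes. On the event of Lemma 6, the removed cube is not the true one.*

*Proof.* Initially all cells of these cubes are *alive*. Repeat the following round until some cube has no live cell, and remove that cube.

1. For each $j$ and each $j$-box with live cells, draw $4K$ of its live cells independently and uniformly. For every cell $x$ of the box, let $V_j(x)$ be the largest of their marks $y_j^+$.
2. In each cube $i$, draw a uniform live cell $x_i$ and obtain all its marks.
3. Kill each live cell $x$ of cube $i$ for which $V(x)$ does not survive $\{x_l:l\ne i\}$.

*Correctness.* Suppose that the true cell $x$ lies in cube $i$. Item 1 of Lemma 6 gives $V_j(x)\le t_j$ for all $j$. Each $x_l$ with $l\ne i$ has $f(x_l)\ge M$. By item 2, $V(x)$ survives with $\Pi'=\Pi$.

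*Number of rounds.* Condition on all the marks and on the previous rounds. By exchangeability within a box,

$$\mathbb P\big(y_j^+(x_i)>V_j(x_i)\big)\le\frac1{4K+1}.$$

So $y^+(x_i)\le V(x_i)$ coordinatewise with probability at least $3/4$. By Lemma 7, $y^+(x_i)$ fails to survive for at least half of the indices $i$. Hence the expected fraction of the $x_i$ that are killed is at least $1/4$.

The set of cells killed in cube $i$ is independent of $x_i$. So the killed fraction of the live cells, averaged over the cubes, has expectation at least $1/4$. With probability at least $1/8$, some cube therefore loses at least $1/8$ of its live cells. Each cube has at most $2^{Ck}$ cells, so the expected number of rounds is at most $Cn_0k$.

*Cost of a round.* The number of queries is at most

$$Cn_0\sum_j(\rho/r_j)^dN_j\le Cn_0\,\rho^{-d(2-z)/z}\,v^{-1-9d/(pz)}\sum_ju_j^{\,d/(pz)-1}.$$

The last sum is at most $K$ because $d\ge pz$. ∎

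> **Algorithm 2.** Obtain $y_0$, and start from the list of all dyadic cubes of side $2^{-k_0}$. For $k=k_0,k_0+1,\dots$:
> 1. If $Y\ge2$, apply Lemma 8 until fewer than $2^{d+1}n_0$ cubes remain.
> 2. Apply Lemma 5 to obtain a point $\hat x$.
> 3. Discard the cubes whose distance from $\hat x$ exceeds the error bound of Lemma 5. Split each remaining cube into $2^d$ cubes.

**Proof of Theorem 1(b).** Step 1 is possible: among $2^{d+1}n_0$ dyadic cubes, some $2n_0$ have the same parities of coordinates, and these are at mutual distance at least $\rho$. After the first stage, the list has at most $k^C$ cubes. This follows from step 3 when $Y=1$ and from step 1 when $Y\ge2$.

By Lemmas 5, 6 and 8 and Markov's inequality, except with probability $Ck^{-2}$, stage $k$ keeps the true cube and, if $k>k_0$, makes at most

$$k^C\varepsilon^{-\kappa_Y}\rho^{-\gamma(p+9d/z)}$$

queries. For $k_0$ large, these failure probabilities sum to at most $\delta/2$.

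Suppose that no stage fails. All queries of a stage $k>k_0$ are then within $k^C\varepsilon$ of $x^*$, by step 3 of the previous stage. For $\gamma$ small enough, the total number of queries up to the end of stage $k$ is $O(\varepsilon^{-\kappa})$. The slope is therefore at most $-1/\kappa$. ∎

## 3 Discussion: how much does resampling help?

The dependence of the slope on $d$ comes from the bound on $Y$. Suppose that the number of resamplings may grow, and that $x^*$ is known within distance $\rho=2^{-k}$. Average $\lceil k^2\rho^{-p(2-z)}\rceil$ evaluations at each point of a $\rho/8$-net of that ball. By Chebyshev's inequality, the point with the best average is within $\rho/2$ of $x^*$, except with probability $Ck^{-2}$. This standard method also uses only rankings, and it has slope at most $-1/(p(2-z))$.

The table gives the exponent $\kappa$, for a slope $-1/\kappa$, in the setting $p=2$, $d=15$ of the experiments in [6]. The entries are computed from the formulas. The first two exponents in each row are optimal.

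| $z$ | $Y=1$ | Any fixed $Y\ge2$ | Growing $Y$ (attainable) |
|---|---|---|---|
| 0.5 | 77 | 69 | 3 |
| 1 | 32 | 23.5 | 2 |
| 1.5 | 11 | 6.5 | 1 |
| 1.9 | 1.78 | 0.84 | 0.2 |

For $z\le1$ we have $\kappa_Y>d$. The best guaranteed slope is then worse than the slope $-1/d$ of the best point found by uniform random search without noise.

## 4 Conclusion

Under the variance hypothesis of [6], with $p$ even, a fixed number of resamplings cannot guarantee log-linear convergence of a rank-based algorithm for any $0<z<2$. For $d\ge pz$, the best slope that can be guaranteed, as an infimum over algorithms, is exactly $-1/\kappa_Y$. Allowing averages of two evaluations improves this slope, and no larger fixed number improves it further.

**Further work.** The lower bound uses that $f_\theta$ is a polynomial, so odd $p$ remains open. We have not determined the optimal slope for $d<pz$, or for algorithms that must average exactly $Y\ge2$ evaluations at every query. The constants of Alg. 2 are very large, and a practical algorithm with the same slope would be of interest.

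## References

1. D. Angluin and T. Dohrn. The power of random counterexamples. In *Proc. ALT*, 2017.
2. A. Antos, L. Györfi, and M. Kohler. Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference*, 83, 2000.
3. S. Astete-Morales, M.-L. Cauwet, J. Liu, and O. Teytaud. Simple and cumulative regret for continuous noisy optimization. *Theoretical Computer Science*, 617:12–27, 2016.
4. S. Astete-Morales, M.-L. Cauwet, and O. Teytaud. Evolution strategies with additive noise: a convergence rate lower bound. In *Proc. FOGA*, pages 76–84, 2015.
5. S. Astete-Morales, J. Liu, and O. Teytaud. Log-log convergence for noisy optimization. In *Proc. EA*, 2013.
6. M.-L. Cauwet. Noisy optimization: convergence with a fixed number of resamplings. arXiv:1404.2553, 2014.
7. M.-L. Cauwet and O. Teytaud. Noisy optimization: fast convergence rates with comparison-based algorithms. arXiv:1604.08459, 2016.
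8. Q. Chen, K. Scheinberg, and Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.
9. J. Decock and O. Teytaud. Noisy optimization complexity under locality assumption. In *Proc. FOGA*, 2013.
10. K. G. Jamieson, R. D. Nowak, and B. Recht. Query complexity of derivative-free optimization. arXiv:1209.2434, 2012.
11. M. Jebalia, A. Auger, and N. Hansen. Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments. *Algorithmica*, 2010.
12. D. Morinaga and Y. Akimoto. Theoretical analysis of explicit averaging and novel sign averaging in comparison-based search. arXiv:2401.14014, 2024.
13. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
14. C. Qian, C. Bian, Y. Yu, K. Tang, and X. Yao. Analysis of noisy evolutionary optimization when sampling fails. arXiv:1810.05045, 2018.
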